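# THE PRICE OF SCALE GENERALISATION WITHOUT NORMALISATION: A SHARP QUANTISATION LAW FOR IN-CONTEXT LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An in-context regression algorithm should remain accurate when its covariates are rescaled. A recent dichotomy shows that additions and multiplications cannot achieve this: the relative risk either diverges with scale or never falls below one. That result leaves open the effect of thresholds, ReLU, GELU and softmax. We show that, with these operations, a computation either becomes unstable at large scales or degenerates into a finite quantiser. With $B$ scalar gates, the optimal limiting risk for a $d$-dimensional coefficient is exactly the $2^B$-point Gaussian quantisation error. Risk $\eta$ on every nonzero design requires $\frac d2\log_2(1/\eta)$ gates, and $O(\log(d+1))$ more suffice. We also determine how long the degeneration can be postponed. Selecting among $N$ polynomials of degree $m$ gives a total improvement over quantisation, integrated over logarithmic scale, of at most $(4+o(1))N\log m$, and the constant is sharp. For smooth gates we prove a finite-scale bound that is doubly logarithmic in the size of the weights.

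## 1 INTRODUCTION

In-context learning (ICL) lets one trained network serve as an estimator for many datasets. Because datasets differ in scale, it matters which computations can be accurate at all scales at once. Noisy linear regression makes this question precise. A task is a vector $\beta\sim\mathcal N(0,I_d)$. The context consists of a design $X\in\mathbb R^{n\times d}$, with $n\ge d$, and responses $y=X\beta+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,I_n)$. At a query $x_\star$, the Bayes prediction is

$$f_R=x_\star^\top w_R,\qquad w_R=(I+M)^{-1}b,\qquad M=X^\top X,\quad b=X^\top y. \tag{1}$$

Anonymous (2026) proves two theorems about the risk relative to $f_R$ along a dilation $\sqrt t\,X_0$. The first bounds the risk of $K$ normalised Newton–Schulz steps by $\min\{1-1/d,\exp(-2^{K+1}/(\sqrt d\,\kappa_0^2))\}$ for all $t\ge1$, where $d\geq2$ and $\kappa_0$ is the condition number of $X_0^\top X_0$. The second is the dichotomy that we strengthen. If the coefficient is a polynomial in $(X,y)$, then its risk either grows like a positive power of $t$ or is at least one for all $t\ge1$.

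Much lies between these results. The first uses a division and a square root, while the second does not allow even one ReLU or softmax. The second also gives no bound on the range of scales over which an algorithm can succeed before it diverges. We prove the following.

- **Gates replace the barrier at one by a quantisation floor.** A computation with branching number $N$ has limiting risk at least the $N$-point Gaussian quantisation error (Theorem 1). Polynomial computations are the case $N=1$, where this error is one.
- **The floor is sharp, and conditioning is almost free.** Division-free computations approach the floor arbitrarily closely. The number of gates needed for risk $\eta$ on all nonzero designs, of any scale, rank and condition number, is $\frac d2\log_2(1/\eta)+O(\log(d+1))$ (Theorem 2).
- **Beating the floor consumes a finite budget of scales.** For piecewise polynomial predictors, we give an explicit bound that is independent of all coefficients and has the optimal leading constant (Theorem 3). For smooth gates and softmax, beating the floor by a fixed margin throughout $[1,T]$ requires weights exponential in a power of $T$ (Theorem 4).
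- **Transformers without normalisation inherit a floor.** For softmax attention it is inverse-polynomial in the architecture's size at fixed depth, whatever the weights (Proposition 1).

### 1.1 Related Work

Besides Anonymous (2026), the closest work is Gatmiry et al. (2024). By rescaling a noiseless prompt, they obtain depth lower bounds of order $\log\kappa$ for attention-only linear and ReLU models on spectra in $[1,\kappa]$. Both papers treat the prediction as a polynomial in the scale, and we take that idea from them. The quantisation floor, its sharpness, and the bounds for arbitrary selection rules and smooth gates are, to our knowledge, new.

ReLU networks are known to become affine along rays (Hein et al., 2019; Xu et al., 2021). Naim et al. (2025) connect failures of ICL to bounded readouts and concentrated attention. In the other direction, Akyürek et al. (2023) and Hagiwara (2026) use LayerNorm to divide.

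Our proofs borrow several classical devices. Lemma 1 is a Beurling-type estimate in terms of logarithmic length, which we derive from the extremal function of Pommerenke (1960). We also use the covering theorem of Rogers (1963) and the Remez inequality of Brudnyi & Ganzburg (1973). Counting pieces along a line follows Telgarsky (2016).

## 2 SET-UP

### 2.1 Dilating the context

Fix $X_0$ of full column rank, and put $G=X_0^\top X_0$ and $\nu=\operatorname{tr}(G^{-1})/d$. At scale $t=\tau^2$, the context is

$$X=\tau X_0,\qquad y=\tau X_0\beta+\varepsilon.$$

The query is independent of $(\beta,\varepsilon)$, and $\mathbb E[x_\star x_\star^\top]$ is a positive multiple of $I_d$.

A *coefficient predictor* outputs $w(X,y)\in\mathbb R^d$ and predicts $x_\star^\top w$. A *general predictor* outputs a scalar $f(X,y,x_\star)$. We write $k$ for the output dimension, so $k=d$ in the first case and $k=1$ in the second.

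### 2.2 Gated computations

A *gated computation* is a fixed finite sequence of steps acting on the inputs, real constants and earlier results. Each step is an addition, a multiplication, or one of the following gates.

1. A **threshold** $u\mapsto\mathbf 1\{u>0\}$. A ReLU uses one threshold.
2. A **smooth gate** $\phi:\mathbb R\to\mathbb R$. We require a holomorphic extension of at most polynomial growth to a strip around $\mathbb R$. We also require polynomials $p_\pm$ and constants $c,C>0$ with $|\phi(u)-p_\pm(u)|\le Ce^{-c|u|}$ for $\pm u\ge0$. Examples are the sigmoid, tanh, erf, softplus, SiLU and GELU.
3. A **softmax** on $s$ inputs.

The first two kinds are *scalar gates*. A computation with $B$ scalar gates and softmax gates of arities $s_1,s_2,\dots$ has *branching number*

$$N=2^B\prod_j s_j.$$

### 2.3 Evaluation

For $X\ne0$, the relative risk is $R(X)=\mathbb E(f-f_R)^2/\mathbb Ef_R^2$. We abbreviate $R(\sqrt tX_0)$ to $R(t)$. Our benchmark is the Gaussian quantisation error

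$$q_k(N)=\frac1k\inf_{\mathcal C\subset\mathbb R^k,\ 1\le|\mathcal C|\le N}\mathbb E\operatorname{dist}(g,\mathcal C)^2,\qquad g\sim\mathcal N(0,I_k).$$

We have $q_k(1)=1$. The Gaussian rate–distortion converse gives $q_k(N)\ge N^{-2/k}$ (Cover & Thomas, 2006, Chapter 10).

## 3 HOW ACCURATE CAN A GATED COMPUTATION BE ACROSS SCALES?

### 3.1 The large-scale limit

**Theorem 1** *Consider a gated computation with branching number $N$, and any $X_0$ of full column rank. There is a set $\mathcal C$ of at most $N$ points, depending on $(\varepsilon,x_\star)$ but not on $\beta$ or $t$, such that at least one of the following holds:*

- *$\limsup_{t\to\infty}R(t)/t>0$;*
- *the distance from the output to $\mathcal C$ tends to zero in probability.*

*In both cases,*

$$\liminf_{t\to\infty}R(t)\ \ge\ q_k(N)\ \ge\ N^{-2/k}.$$

See Appendix A.2 for the proof. Neither the amount of arithmetic nor the values of the constants enter the bound. The next result shows that it cannot be raised.

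**Theorem 2** *(a) For every $B\ge0$ and $\eta>0$, there is a coefficient predictor computed with $B$ thresholds and no other gates such that, for every $X_0$ of full column rank,*

$$\limsup_{t\to\infty}R(t)\le q_d(2^B)+\eta.$$

*The same holds with sigmoids in place of thresholds.*

*(b) For $0<\eta<1$, let $B^*(\eta)$ be the least number of gates in a coefficient predictor that uses only scalar gates and satisfies $R(X)\le\eta$ for all nonzero $X\in\mathbb R^{n\times d}$. For an absolute constant $C$,*

$$\frac d2\log_2\frac1\eta\ \le\ B^*(\eta)\ \le\ \frac d2\log_2\frac1\eta+10\log_2d+C.$$

The constructions are in Appendix A.3. Unlike the Newton–Schulz guarantee quoted in Section 1, part (b) reaches any accuracy without a condition number and without normalisation. Its arithmetic cost is exponential in $B$. Its role is to identify how many gates are needed when, as in the polynomial dichotomy, arithmetic is unrestricted.

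### 3.2 Finite ranges of scale

The conclusion "$R(t)\ge1$ for all $t$" cannot extend to gated computations with bounded risk. With one threshold, an algorithm can run an accurate polynomial solver up to a chosen scale and output zero beyond it. We therefore bound the total improvement over the floor.

Call a predictor an *$(N,m)$-selection* if its output always equals one of $N$ fixed maps, each polynomial of degree at most $m\ge1$ in $(X,y)$. The choice among them may be any measurable function of the inputs. For a general predictor, the coefficients may be any measurable functions of $x_\star$. A computation whose only gates are $B$ thresholds is such a selection, with $N=2^B$.

**Theorem 3** *Every $(N,m)$-selection satisfies, with $q=q_k(N)$,*

$$\int_1^\infty\Big(1-\frac{R(t)}q\Big)_+\frac{dt}t\ \le\ 4N(\log m+2)+1+\log_+\frac\nu q. \tag{2}$$

*For fixed $N$ and $X_0$, the supremum of the left side over $(N,m)$-selections is $(4+o(1))N\log m$ as $m\to\infty$.*

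Appendix A.4 contains the proof. Already for $N=1$, this is a sharp quantitative counterpart of the polynomial dichotomy. For example, a polynomial of degree $m$ with $R(t)\le\eta<1$ throughout $[1,T]$ must satisfy

$$(1-\eta)\log T\le4\log m+9+\log_+\nu.$$

Smooth gates have no finite degree, but the same floor holds at most finite scales.

**Theorem 4** *Fix the steps and gate functions of a gated computation with branching number $N$. Fix also $X_0$, the query law and $\eta>0$. There is $C<\infty$ such that, for all $A,T\ge3$ and every choice of the computation's constants in $[-A,A]$,*

$$\int_1^T\mathbf 1\{R(t)\le q_k(N)-\eta\}\,\frac{dt}t\ \le\ C\log\log(AT).$$

We prove this in Appendix A.5. In particular, staying below $q_k(N)-\eta$ throughout $[1,T]$ requires $A\ge T^{-1}\exp(T^{1/C})$.

## 4 CONSEQUENCES FOR ALGORITHMIC EXPLANATIONS

### 4.1 Transformers without normalisation

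Theorems 1 and 4 apply to the ReLU-attention networks with which Bai et al. (2023) implement algorithm selection. They apply to the softmax layer of He et al. (2025) itself, whereas the polynomial dichotomy covers only its gradient-step approximation. They also apply when LayerNorm is replaced by an elementwise tanh (Zhu et al., 2025).

For a standard architecture, most branches cannot occur, and the floor is much higher than the branching number suggests.

**Proposition 1** *Consider a Transformer without normalisation on $n+1$ tokens, with affine embedding and readout, a fixed attention mask, and any residual width. Suppose it has $L$ layers, each with $h$ softmax heads and a feedforward block with one hidden layer of $p$ ReLU or GELU units. For all weights and every $X_0$ of full column rank,*

$$\liminf_{t\to\infty}R(t)\ge\Big[\big(1+h(n+1)^3\big)\big(1+p(n+1)\big)\Big]^{-2L}.$$

The argument appears in Appendix A.6.

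### 4.2 One normalisation removes the floor

The tail condition on smooth gates cannot be dropped. Define the polynomials

$$\Delta=\det(I+M)\ge1,\qquad v=\operatorname{adj}(I+M)\,b,\qquad\text{so that } w_R=v/\Delta. \tag{3}$$

LayerNorm with unit epsilon, applied to $(u,-u)$, has first coordinate $\phi(u)=u/\sqrt{1+u^2}$. This function meets all our requirements except the exponential approach to its limits. One use of it gives

$$w=a^2\Delta v\,\big(1-\phi(a\Delta)^2\big)=\frac{a^2\Delta^2}{1+a^2\Delta^2}\,w_R.$$

The risk is at most $(1+a^2)^{-2}$ on every nonzero design, and $a$ is arbitrary. One normalisation therefore achieves an accuracy $\eta$ that otherwise requires $\frac d2\log_2(1/\eta)$ scalar gates.

## 5 DISCUSSION

The failure of polynomial computations is the first case of a general law. At large scales, arithmetic carries no information about $\beta$ into a bounded output, and each scalar gate carries at most one bit. Higher degree and larger weights only postpone this limit.

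Our lower bounds do not cover architectures with LayerNorm, including the trained model of Anonymous (2026), and Section 4.2 shows why counting gates cannot cover them. We do not claim that Theorem 4 or Proposition 1 is tight. Whether Theorem 4 holds with a bound independent of $A$ and $T$ is left open.

## A PROOFS

### A.1 Reduction to estimating the task

Write $\omega=(\varepsilon,x_\star)$, and let $W_\tau\in\mathbb R^k$ be the output at scale $t=\tau^2$. Put $\xi=\beta$ for a coefficient predictor and $\xi=x_\star^\top\beta$ for a general one. Define

$$\sigma=\mathbb E\|\xi\|^2,\qquad\mathcal L(t)=\mathbb E\|W_\tau-\xi\|^2/\sigma.$$

The ridge coefficient has law $\mathcal N(0,H)$, where $H=M(I+M)^{-1}$. Put $\bar h=\operatorname{tr}H/d$. Since $f_R$ is the posterior mean, $\mathcal L=1-\bar h+\bar hR$. Also $1-\bar h=\operatorname{tr}(I+tG)^{-1}/d\le\nu/t$. Hence

$$\mathcal L(t)\le R(t)+\nu/t,\qquad\text{and}\qquad R(t)\le\mathcal L(t)\ \text{ whenever }\mathcal L(t)\le1. \tag{4}$$

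Given $\omega$, the target $\xi$ is a centred isotropic Gaussian. Every measurable family $\mathcal C(\omega)$ of nonempty sets with at most $N$ points therefore satisfies

$$\mathbb E\operatorname{dist}(\xi,\mathcal C(\omega))^2\ge q_k(N)\,\sigma. \tag{5}$$

For fixed $\omega$, the inputs $(\tau X_0,\,X_0z+\varepsilon,\,x_\star)$ are affine in $(\tau,z)\in\mathbb R^{1+d}$ and are evaluated at $z=\tau\beta$. For any polynomial $U(\tau,z)$, grouping terms by total degree gives

$$U(\tau,\tau\beta)=U(0)+\sum_{j\ge1}a_j(\beta)\tau^j,\qquad\deg a_j\le j. \tag{6}$$

The term $U(0)$ does not depend on $\beta$. If $U$ is nonconstant, then some $a_j$ is a nonzero polynomial. In that case, for almost every $\beta$, the value $U(\tau,\tau\beta)$ tends to $+\infty$ or $-\infty$ at least linearly in $\tau$.

### A.2 The quantisation floor

**Proof of Theorem 1.** Fix $\omega$. Call a function of $\tau$ *negligible* if it is $O(\tau^{-j})$ for every $j$. The *state* is the vector of all values computed so far.

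We construct a list of polynomial maps of $(\tau,z)$, called *candidates*, that does not depend on $\beta$. For almost every $\beta$, the distance from the state to the nearest candidate, evaluated at $(\tau,\tau\beta)$, will be negligible.

Initially there is one candidate, consisting of the inputs and constants. At each step, replace every candidate by its children, obtained by appending entries as follows.

- *Arithmetic.* Apply the same operation to the candidate.
- *Threshold.* Create two children, appending $0$ and $1$. One of these is the true bit.
- *Smooth gate with candidate input $U$.* If $U$ is constant, append $\phi(U)$. Otherwise create two children, appending $p_+(U)$ and $p_-(U)$. By (6), for almost every $\beta$ one of them differs negligibly from $\phi(U)$.
- *Softmax with candidate inputs $U_1,\dots,U_s$.* Declare $i\sim j$ if $U_i-U_j$ is constant. For each equivalence class, create a child by appending the softmax restricted to that class, padded with zeros. This is a constant vector. By (6), for almost every $\beta$ one class eventually exceeds all others by at least a positive multiple of $\tau$. Its vector differs negligibly from the full softmax of the $U_i$.

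States and candidates grow at most polynomially in $\tau$. Arithmetic, smooth gates and softmax have derivatives of at most polynomial growth; for smooth gates this follows from Cauchy's estimate. A negligible error in their inputs therefore gives a negligible error in their outputs. Since the list is finite, this holds even if the nearest candidate changes with $\tau$. This completes the induction.

The final list has at most $N$ members, and their coefficients are Borel functions of $\omega$. Keep only the output coordinates. Let $\mathcal C(\omega)$ be the set of values of the constant candidates, or $\{0\}$ if there are none.

By (6), almost surely there is a random $c>0$ such that, for all sufficiently large $\tau$,

$$\operatorname{dist}(W_\tau,\mathcal C)\le1/\tau\qquad\text{or}\qquad\|W_\tau-\xi\|\ge c\tau. \tag{7}$$

Thus $\liminf_\tau\|W_\tau-\xi\|\ge\operatorname{dist}(\xi,\mathcal C)$ almost surely. Fatou's lemma, (5) and (4) give $\liminf_tR(t)\ge q_k(N)$.

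Suppose that $\operatorname{dist}(W_\tau,\mathcal C)$ does not tend to zero in probability. Then, for some $\delta>0$, it exceeds $\delta$ with probability at least $\delta$ along a sequence $\tau_i\to\infty$. By (7), there is a deterministic $c_0>0$ such that $\mathbb P(\|W_{\tau_i}-\xi\|\ge c_0\tau_i)\ge\delta/2$ for all large $i$. Hence $\mathcal L(\tau_i^2)\ge c_0^2\delta\tau_i^2/2$, and (4) gives the first alternative. ∎

### A.3 Attaining the floor

**Proof of Theorem 2.** *Searching a codebook without division.* Let $\mathcal C\subset\mathbb R^d$ have $2^B$ distinct points, and let $J\ge1$ be an integer. Using (3), define the nonnegative polynomials

$$\pi_c=\prod_{c'\in\mathcal C\setminus\{c\}}\|v-\Delta c'\|^{2J},\qquad c\in\mathcal C.$$

Place the codewords at the leaves of a complete binary tree. Starting from the root, move to the subtree with the larger sum of the $\pi_c$. Each level needs only one threshold, because multilinear interpolation in the earlier bits selects the polynomial to be tested. The same interpolation outputs the final codeword $\hat c$.

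By construction, $\pi_{\hat c}\ge2^{-B}\sum_c\pi_c$. If $w_R\notin\mathcal C$, then $\pi_c$ is proportional to $\|w_R-c\|^{-2J}$. If $w_R\in\mathcal C$, then only $\pi_{w_R}$ is nonzero. In either case,

$$\|\hat c-w_R\|^2\le2^{B/J}\operatorname{dist}(w_R,\mathcal C)^2\qquad\text{for all }(X,y). \tag{8}$$

*Part (a).* Along every full-rank dilation, $w_R\to\beta$ almost surely and in $L^2$. Choose a nearly optimal codebook for $q_d(2^B)$ and take $J$ large in (8). This proves the claim for thresholds.

Now let $B\geq1$ and replace the thresholds by sigmoids. Each tested polynomial has the form $\Delta^Du(w_R)$ with $D\ge1$. The polynomial $u$ is nonzero, since it does not vanish at the codewords being split. Almost surely $u(\beta)\ne0$, and $\Delta\ge t\lambda_{\min}(G)$. By induction over the levels, each sigmoid output differs negligibly from the corresponding bit. The output stays in the convex hull of $\mathcal C$, so bounded convergence gives the same bound on the limiting risk.

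*Part (b).* The lower bound follows from Theorem 1. For the upper bound, we use the following form of the theorem of Rogers (1963). There is an absolute constant $C_0$ such that, for $0<\delta<1$, the unit ball of $\mathbb R^d$ is covered by at most $C_0d^3\delta^{-d}$ balls of radius $\delta$. (For $d\le8$, the volume bound $(3/\delta)^d$ suffices.)

Fix $0<\delta<1$. For $j\ge1$, put

$$r_j=e^{(j-1)/d}/\sqrt d,\qquad\delta_j=\delta j^{2/d}.$$

Whenever $\delta_j<1$, cover the centred ball of radius $r_j$ by balls of radius $\delta_jr_j$. Let $\mathcal C$ consist of all the centres and the origin. Since $\sum_jj^{-2}<2$,

$$|\mathcal C|\le1+2C_0d^3\delta^{-d}.$$

For $w\in\mathbb R^d$, let $j$ be the least index with $\|w\|\le r_j$, and put $Y=\|w\|^2+1/d$. Then

$$r_j^2\le e^{2/d}Y,\qquad j\le2+\tfrac d2\log(dY)\le2d^2Y.$$

Also $\operatorname{dist}(w,\mathcal C)\le\delta_jr_j$, using the origin when $\delta_j\ge1$. Therefore

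$$\operatorname{dist}(w,\mathcal C)^2\le\delta^2e^{2/d}(2d^2)^{4/d}\,Y^{1+4/d}.$$

Suppose that $\operatorname{tr}M>1$, and take $w=w_R$. Then $\operatorname{tr}H\ge\operatorname{tr}M/(1+\operatorname{tr}M)\ge1/2$, so $1/2\le\mathbb EY\le e^{2/d}\operatorname{tr}H$. Since $H\preceq I$, we have $\mathbb EY^5\le\mathbb E(\chi_d^2+1)^5\le Cd^5$. Hölder's inequality gives $\mathbb EY^{1+4/d}\le(\mathbb EY)^{1-1/d}(\mathbb EY^5)^{1/d}$. Thus, for an absolute constant $C_1\ge1$,

$$\mathbb E\operatorname{dist}(w_R,\mathcal C)^2\le\delta^2(C_1d^{13})^{1/d}\operatorname{tr}H.$$

Choose $\delta^2=\eta(2C_1d^{13})^{-1/d}$, so that $|\mathcal C|\le Cd^{19/2}\eta^{-d/2}$. Enlarge $\mathcal C$ to the next power of two, $2^B$, and take $J\ge Bd$. By (8), the predictor $\hat c$ has risk at most $\eta$ whenever $\operatorname{tr}M>1$.

If $\operatorname{tr}M\le1$, then $Q=(I-M)/2$ has operator norm at most $1/2$. The polynomial

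$$\tfrac12\sum_{i=0}^{J'-1}Q^ib=(I-Q^{J'})w_R$$

then has risk at most $4^{-J'}$, which is below $\eta$ for large $J'$. One further threshold selects between the two cases. The total is $\lceil\log_2|\mathcal C|\rceil+1$ gates, as required. ∎

### A.4 The budget of scales

For $E\subset(0,\infty)$, write $\ell(E)=\int_Ed\tau/\tau$.

**Lemma 1** *Let $p(\tau)=\sum_ja_j\tau^j$ be a real polynomial of degree at most $m$, where $m\ge1$.*

*(a) If $p(0)=1$, then $\int_0^\infty(1-p(\tau)^2)_+\,d\tau/\tau\le2\log m+4$.*

*(b) If $j\ge1$, $a_j\ne0$, $r=|a_j|^{-1/j}$ and $\Lambda\ge1$, then*

$$\ell\{\tau\ge r:|p(\tau)|\le\Lambda\}\le\log(6\Lambda)+3\log(3m).$$

**Proof.** Let $E\subset(0,\infty)$ be a finite union of compact intervals on which $|p|\le\theta$. Off $E$, define

$$F(\zeta)=\exp\Big(\frac12\int_E\frac{ds}{s-\zeta}\Big),\qquad\psi=\frac{F-1}{F+1}.$$

The imaginary part of the integral has modulus $\int_E|\operatorname{Im}\zeta|\,|s-\zeta|^{-2}ds<\pi$. Hence $\operatorname{Re}F>0$ and $|\psi|<1$. Since $\psi(\zeta)=O(1/\zeta)$ at infinity, $p\psi^m$ is holomorphic on the complement of $E$ in the Riemann sphere. Its modulus has upper limit at most $\theta$ at every point of $E$. The maximum principle gives

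$$|p(\zeta)|\,|\psi(\zeta)|^m\le\theta. \tag{9}$$

For (a), let $0<u<1$ and $E_u=\{\tau>0:p(\tau)^2\le u\}$. With $E=E_u$ we have $\psi(0)=\tanh(\ell(E_u)/4)$, so (9) gives $\ell(E_u)\le4\operatorname{artanh}(u^{1/(2m)})$. The integral in (a) equals $\int_0^1\ell(E_u)\,du$. Integrating the power series of artanh bounds it by

$$4\sum_{i\text{ odd}}\frac{2m}{i(i+2m)}=4\sum_{i=1}^m\frac1{2i-1}\le4+2\log m.$$

The last step uses $1/(2i-1)\le\frac12\log\frac i{i-1}$ for $i\ge2$.

For (b), take $E=\{\tau\ge6\Lambda r:|p(\tau)|\le\Lambda\}$, and assume $\ell=\ell(E)>0$. If $|\zeta|=3\Lambda r$ and $s\in E$, then $\operatorname{Re}(s-\zeta)^{-1}\ge2/(3s)$. Thus $|F(\zeta)|\ge e^{\ell/3}$ and $|\psi(\zeta)|\ge\tanh(\ell/6)$. Cauchy's estimate and (9) give

$$3\Lambda\le|a_j|(3\Lambda r)^j\le\Lambda\coth^m(\ell/6).$$

It follows that $1+2/(e^{\ell/3}-1)\ge3^{1/m}\ge1+1/m$, so $\ell\le3\log(3m)$. The interval $[r,6\Lambda r]$ contributes at most $\log(6\Lambda)$. ∎

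We use part (a) in vector form. Let $P(\tau)$ be a vector polynomial of degree at most $m$, and put $D_P=\|P(0)-\xi\|^2$. If $D_P=0$, set $g_P=0$. Otherwise set

$$p(\tau)=\langle P(\tau)-\xi,P(0)-\xi\rangle/D_P,\qquad g_P=(1-p^2)_+.$$

Then $p(0)=1$, and $p^2\le\|P-\xi\|^2/D_P$ by Cauchy–Schwarz. For every $0\le Z\le D_P$, we obtain

$$\big(Z-\|P(\tau)-\xi\|^2\big)_+\le Zg_P(\tau),\qquad\int_0^\infty g_P\,\frac{d\tau}\tau\le2\log m+4. \tag{10}$$

**Proof of Theorem 3.** For fixed $(\beta,\omega)$, the $N$ available outputs are polynomials $P_1,\dots,P_N$ in $\tau$ of degree at most $m$. Their values at $\tau=0$ depend only on $\omega$. By (5), $D=\min_jD_{P_j}$ has mean at least $q\sigma$. Choose $c\in(0,\infty]$ so that $Z=\min(D,c)$ has mean exactly $q\sigma$.

Whichever polynomial is selected, (10) gives

$$Z-\|W_\tau-\xi\|^2\le Z\sum_{j=1}^Ng_{P_j}(\tau).$$

Take expectations and then positive parts. Integrating with $dt/t=2\,d\tau/\tau$ yields

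$$\int_0^\infty\Big(1-\frac{\mathcal L(t)}q\Big)_+\frac{dt}t\le4N(\log m+2).$$

By (4), $(1-R/q)_+\le(1-\mathcal L/q)_++\min\{1,\nu/(qt)\}$. The integral of the last term over $[1,\infty)$, against $dt/t$, is at most $1+\log_+(\nu/q)$. This proves (2).

For sharpness, let $m$ be large and put $\kappa=(m/\log m)^2$. For $1\le j\le N$, let $r_j$ be the Chebyshev polynomial of degree $m$ for the interval $I_j=[m\kappa^{j-1},m\kappa^j]$, normalised by $r_j(0)=1$. On $I_j$,

$$|r_j|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^m\le2e^{-2m/\sqrt\kappa}=2m^{-2}.$$

Along the dilation, $\tau=\langle X,X_0\rangle/\|X_0\|_F^2$ is linear in $X$. Hence

$$w_j=\frac{1-r_j(\tau)}\tau\,G^{-1}X_0^\top y$$

is a polynomial of degree at most $m$ in $(X,y)$. Select it when $\tau\in I_j$. For a general predictor, use $x_\star^\top w_j$.

On $I_j$ we have $\mathcal L=r_j^2+(1-r_j)^2\nu/t=O(m^{-2})$, so $R=O(m^{-2})$ by (4). These intervals cover a range of $t$ with logarithmic length $2N\log\kappa=(4+o(1))N\log m$. ∎

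### A.5 Smooth gates at finite scales

We first show that, at most scales, the input to a gate is either nearly independent of $\beta$ or large enough to saturate the gate.

Fix a closed ball $K\subset\mathbb R^d$. For a polynomial $U$ as in (6), define

$$\tau_U=\tfrac12\min_{j\ge1}\big(\sup_K|a_j|\big)^{-1/j}\in(0,\infty].$$

Summing a geometric series gives

$$|U(\tau,\tau\beta)-U(0)|\le1\qquad\text{for }\beta\in K,\ 0\le\tau\le\tau_U. \tag{11}$$

**Lemma 2** *If $\deg U\le m$, $m\geq1$ and $\Lambda\ge2$, then*

$$\int_K\ell\{\tau>\tau_U:|U(\tau,\tau\beta)|\le\Lambda\}\,d\beta\le C_K\log(m\Lambda),$$

*where $C_K$ depends only on $K$ and $d$.*

**Proof.** Assume $\tau_U<\infty$. Let $j$ attain the minimum in its definition, and put $r(\beta)=|a_j(\beta)|^{-1/j}\ge2\tau_U$. By Lemma 1(b), the integrand is almost everywhere at most

$$\log\big(r(\beta)/\tau_U\big)+\log(6\Lambda)+3\log(3m).$$

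Brudnyi & Ganzburg (1973) prove that a polynomial $a$ of degree at most $j$ satisfies

$$\sup_K|a|\le(4d|K|/|S|)^j\sup_S|a|$$

for every measurable $S\subset K$ of positive volume $|S|$. Applied to $a_j$, this shows that $\{\beta\in K:r(\beta)\ge2\tau_Ue^s\}$ has volume at most $4d|K|e^{-s}$. Hence $\int_K\log(r/\tau_U)\,d\beta\le(4d+\log2)|K|$. ∎

**Proof of Theorem 4.** Throughout, $c$ and $C$ depend only on the data fixed in the statement, and $q=q_k(N)$.

*Truncation.* Regard an $N$-point codebook as an element of the compact space $(\mathbb R^k\cup\{\infty\})^N$. The functions $\mathcal C\mapsto\mathbb E\min\{\operatorname{dist}(g,\mathcal C)^2,c_1\}$ are continuous on this space. As $c_1\to\infty$, they increase to a function bounded below by $kq$. By compactness, their minima have limit at least $kq$.

Condition on $\omega$, using monotone convergence over $x_\star$ for a general predictor. We can then fix $c_1<\infty$ such that

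$$\mathbb E\min\{\operatorname{dist}(\xi,\mathcal C(\omega))^2,c_1\}\ge(q-\eta/5)\sigma \tag{12}$$

for all families in (5). Choose $\rho$ so that the event $\Omega=\{\|\beta\|\le\rho,\ \|\omega\|\le\rho\}$ satisfies $c_1\mathbb P(\Omega^c)\le\eta\sigma/5$. Let $K=\{\|\beta\|\le\rho\}$. Choose $0<\delta\le1$ with $2\delta\sqrt{c_1}\le\eta\sigma/5$.

*Local approximation.* Suppose a function is holomorphic and bounded by $S$ in a complex neighbourhood of fixed width around a real cube of fixed size and dimension. For $\Lambda\ge2$, a truncation of its Chebyshev series of degree at most $C\Lambda$ has error at most $CSe^{-\Lambda}$ on the cube. This is Bernstein's theorem (Trefethen, 2013, Chapter 8), applied in each variable.

For a smooth gate on $[u-1,u+1]$, we may take $S=C(1+|u|)^C$. For softmax, we may take $S=1/\cos1$ wherever the cube is centred, because $|\sum_ie^{u_i}|\ge\cos1\sum_i|e^{u_i}|$ when all $|\operatorname{Im}u_i|\le1$.

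*Candidates.* Fix $\omega$ with $\|\omega\|\le\rho$, and let $\Lambda\ge2$. We build a tree of polynomial candidates as in Appendix A.2. At each scale, some children are *enabled*. A candidate is *active* if it and all its ancestors are enabled. The root is always enabled.

- *Arithmetic and thresholds* are treated as before, and their children are always enabled.
- *A smooth gate with input $U$* has three children. Two append $p_\pm(U)$ and are enabled when $\tau>\tau_U$. The third appends $\pi(U)$, where $\pi$ is the local approximation of $\phi$ on $[U(0)-1,U(0)+1]$. It is enabled when $\tau\le\tau_U$. Record $U$ as a *test polynomial*.
- *A softmax with inputs $U_1,\dots,U_s$* has one child for each nonempty $J\subset\{1,\dots,s\}$. The softmax restricted to $J$ is a function of the differences $U_i-U_{\min J}$, $i\in J$. Approximate it on the cube of half-side $s$ centred at the values of these differences at the origin, and append the result, padded with zeros. Form a graph by joining $i$ and $j$ when $\tau\le\tau_{U_i-U_j}$. A child is enabled when its set $J$ is a connected component. Record all $U_i-U_j$ as test polynomials.

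This construction is Borel in $\omega$ and does not involve $\beta$. There are at most $C$ candidates and test polynomials, all of degree at most $m=\lceil\Lambda^C\rceil$. Let $\mathcal F$ be the family of output maps at the leaves, and let $\mathcal F_\tau$ be the active subfamily. A scalar gate enables at most two children and a softmax at most $s$, so $1\le|\mathcal F_\tau|\le N$.

Call $(\tau,\beta)$ *bad* if some test polynomial $U$ has $\tau>\tau_U$ and $|U(\tau,\tau\beta)|\le\Lambda$.

*Error propagation.* On $\Omega$, for $1\le\tau\le\sqrt T$, all true intermediate values are bounded by $V=(AT)^C$. Suppose that $(\tau,\beta)$ is not bad and that an active candidate is within distance $\gamma\le1$ of the state. We claim that one of its enabled children is within $V^C(\gamma+e^{-c\Lambda})$ of the next state.

For a threshold, choose the true bit. For other steps, the derivative bounds show that replacing the true inputs by the candidate inputs costs at most $V^C\gamma$. It remains to compare each gate with a child on the candidate inputs.

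For a smooth gate with $\tau\le\tau_U$, (11) places $U$ in the approximation interval and gives $|U(0)|\le V+2$. If $\tau>\tau_U$, then $|U|>\Lambda$, so the tail bound applies.

For softmax, choose the component $J$ containing a largest input $U_i$. Every $j\notin J$ has $U_j<U_i-\Lambda$, so restricting to $J$ costs at most $Ce^{-\Lambda}$. Summing (11) along paths in $J$ places the differences in the approximation cube. This proves the claim.

Take $\Lambda=C'\log(AT)$ with $C'$ sufficiently large. By induction, on $\Omega$ and away from bad pairs, some $P\in\mathcal F_\tau$ satisfies $\|W_\tau-P(\tau,\tau\beta)\|\le\delta$.

*Integration over scales.* For $\|\omega\|>\rho$, set $\mathcal F_\tau=\{0\}$. Define

$$Z_\tau=\min\Big\{c_1,\min_{P\in\mathcal F_\tau}\|P(0)-\xi\|^2\Big\},\qquad\Gamma_\tau=\mathbf 1_\Omega\Big(\mathbf 1\{(\tau,\beta)\text{ is bad}\}+\sum_{P\in\mathcal F}g_P(\tau)\Big),$$

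where $g_P$ is formed from $\tau\mapsto P(\tau,\tau\beta)$. The function $u\mapsto(Z_\tau-u^2)_+$ is $2\sqrt{c_1}$-Lipschitz. Together with (10), this gives

$$Z_\tau-\|W_\tau-\xi\|^2\le c_1\mathbf 1_{\Omega^c}+2\delta\sqrt{c_1}+c_1\Gamma_\tau.$$

Taking expectations and using (12), we find

$$q-\mathcal L(t)\le3\eta/5+c_1\mathbb E\Gamma_\tau/\sigma.$$

By (4), every $t\in[1,T]$ with $t\ge5\nu/\eta$ and $R(t)\le q-\eta$ therefore has $\mathbb E\Gamma_\tau\ge\eta\sigma/(5c_1)$.

The Gaussian density of $\beta$ is at most one, so Lemma 2 and (10) give

$$\int_1^{\sqrt T}\mathbb E\Gamma_\tau\,\frac{d\tau}\tau\le C\log(m\Lambda)\le C\log\log(AT).$$

Markov's inequality bounds the logarithmic measure of those scales by $C\log\log(AT)$. The remaining scales, $1\le t<5\nu/\eta$, contribute a constant. ∎

### A.6 Counting branches in a Transformer

**Proof of Proposition 1.** Fix $\omega$ with $x_\star\ne0$, and put $u=x_\star/\|x_\star\|$. Write $\beta=\beta_\perp+gu$ with $\beta_\perp\perp u$, and condition on $\beta_\perp$ as well. Then $g\sim\mathcal N(0,1)$, the target is $\|x_\star\|g$, and the inputs are affine in $(\tau,\tau g)$.

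We maintain a partition of the $g$-axis, minus finitely many points, into intervals. On each interval, all token states equal fixed affine functions of $(\tau,\tau g)$, up to an error that is negligible for each $g$. Initially there is one interval.

At an attention block, consider one interval. There are at most $h(n+1)\binom{n+1}2$ differences between logits in the same softmax. Up to negligible error, each is a polynomial of degree at most two in $(\tau,\tau g)$. If this polynomial is nonconstant, its leading coefficient in $\tau$ is a nonzero polynomial in $g$ of degree at most two.

Cut the interval at all the roots of these leading coefficients. This gives at most $1+h(n+1)^3$ pieces. On each piece, every difference is either constant or diverges with a fixed sign. The attention weights are therefore constant up to negligible error, and the new token states are again affine.

At a feedforward block, each of the $p(n+1)$ preactivations is affine and requires at most one cut. On each resulting piece, the activation equals a constant, zero or its own input, up to negligible error. This preserves the invariant and multiplies the number of intervals by at most $1+p(n+1)$.

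After $L$ layers there are at most

$$N_L=\Big[\big(1+h(n+1)^3\big)\big(1+p(n+1)\big)\Big]^L$$

intervals. On each, the prediction either converges to a single constant or diverges for all but at most one $g$. Along any sequence $\tau_i\to\infty$, it follows that

$$\mathbb E\Big[\liminf_i|W_{\tau_i}-\xi|^2\ \Big|\ \omega,\beta_\perp\Big]\ge\|x_\star\|^2q_1(N_L)\ge\|x_\star\|^2N_L^{-2}.$$

Taking expectations and applying Fatou's lemma and (4) completes the proof. ∎
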